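# Worst-case noise amplification in matrix completion with Kronecker products of regularized Laplacian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker kernel matrix completion and extrapolation (KKMCEX) accepts any pattern of observed entries. We determine how much a pattern can amplify noise when the row and column kernels are regularized Laplacian kernels $(\mathbf I+\eta\mathbf L)^{-1}$, $\eta\ge1$, of connected graphs of bounded degree. Either kernel alone never amplifies noise. For their product, the worst-case ratio of the variance of an estimated entry to the noise variance has order $R_xR_y/(1+\mu\eta^2)$. Here $\mu$ is the ridge parameter, and $R_x,R_y$ are the effective resistances to ground of the entry's row and column. This holds whenever the graphs are large relative to $\eta$, $\mu$ is at most the diagonal kernel entry, and the two resistances are polynomially related. Logarithmically many observations suffice. Consequently, on large pieces of one infinite graph, the ratio stays bounded in $\eta$ if and only if the graph is transient. For long paths and small $\mu$, we also find the worst-case total variance up to a constant factor. Finally, the largest ratio possible for an $N\times N$ matrix has order $N^4$.

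## I. Introduction

When the rows and columns of a partially observed matrix are attached to two graphs, the missing entries can be estimated by seeking a matrix that is smooth on both. The KKMCEX method of Giménez-Febrer, Pagès-Zamora and Giannakis [1] does so by ridge regression with the kernel $\mathbf K_y\otimes\mathbf K_x$. Unlike Kronecker methods that need a fully observed submatrix [2], it allows an arbitrary sampling pattern. One of the kernels proposed in [1] is the regularized Laplacian kernel [3]. The authors note that the product is not itself a Laplacian kernel, and argue that it still favors similar values at neighboring entries.

On a single graph, this kernel obeys a maximum principle [4]. Each estimate combines the observations with nonnegative weights of sum at most one, so its variance never exceeds the noise variance $\nu^2$. The guarantee for KKMCEX is much weaker. With $S$ observations and these kernels, Theorem 2 of [1] bounds the total variance by $S\nu^2/\mu^2$. The later analysis [5] bounds the gap between training and test losses under a random split, and does not address worst-case patterns. This leaves open how much of the stability of the factors survives in the product.

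Stability results for kernel interpolation usually assume well-distributed points [6], [7]. For product kernels, [8] shows that interpolation factorizes on grids, and bounds the condition number of any point set by that of an enclosing grid. Entrywise errors under arbitrary patterns are related to effective resistance in [9], for additive and rank-one matrices. The resistance there is that of the bipartite graph of observations, whereas ours belong to the graphs carrying the prior information. We know of no earlier work that determines the worst-case variance of KKMCEX for given graphs.

The present contribution shows that the product inherits essentially none of this stability. An elementary spectral argument, valid for all kernels, lowers the factor $\mu^{-2}$ of [1] to $\mu^{-1}$. We prove that the resulting bound is attained, up to a constant, at any entry of any two large bounded-degree graphs, provided the two resistances are polynomially related and $\mu$ is not too large. The example is a cascade of ten-entry loops that acts like a chain of electrical transformers. Each loop doubles the weight of the previous one, and the losses along the whole chain are summable. On long paths, copies of the cascade make the bound on the total variance sharp as well. A variant with one long loop gives the exact order of the largest amplification for a given matrix size.

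Section II introduces the estimator and the elementary bounds. Section III treats general graphs, Section IV the total variance on paths, and Section V the dependence on the matrix size. Section VI concludes. Proofs are in the Appendix.

**Notation.** Boldface letters denote vectors and matrices. An *array* is a function on the $NL$ entries, identified with an $N\times L$ matrix and with its vectorization. The unit vector at a vertex or entry $u$ is $\delta_u$. The letters $c,C$ denote positive constants that may change between occurrences, and are absolute unless stated otherwise. We write $a\asymp b$ for $cb\le a\le Cb$.

## II. Preliminaries

Let $\mathbf v$ be the vectorization of an $N\times L$ matrix, with $N,L\ge2$. Let $\Omega$ be a set of $S$ observed entries, with binary sampling matrix $\mathbf S$. The data are $\bar{\mathbf m}=\mathbf S(\mathbf v+\mathbf e)$, where $\mathbf e$ has mean zero and covariance $\nu^2\mathbf I$. For $\mu>0$, the KKMCEX estimate is

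$$\hat{\mathbf v}=\mathbf K_z\mathbf S^T(\mathbf S\mathbf K_z\mathbf S^T+\mu\mathbf I)^{-1}\bar{\mathbf m}.\tag{1}$$

Its value at an entry $t$ is $\mathbf h_t^T\bar{\mathbf m}$, where

$$\mathbf h_t:=(\mathbf S\mathbf K_z\mathbf S^T+\mu\mathbf I)^{-1}\mathbf S\mathbf K_z\delta_t .\tag{2}$$

We write $h_t(p)$ for the weight of $p\in\Omega$, and call $\Gamma_t:=\|\mathbf h_t\|_2^2$ the *noise gain* at $t$. The estimate at $t$ has variance $\nu^2\Gamma_t$. The variance term of the mean-square error (MSE) is therefore $\mathrm{var}=\nu^2\sum_t\Gamma_t$, and a lower bound on it is a lower bound on the MSE for every $\mathbf v$.

Call an undirected graph with nonnegative weights *admissible* if its weighted degrees are at most $\Delta$ and its edges of weight at least one connect all vertices. Every connected unweighted graph with degrees at most $\Delta$ qualifies. Given admissible row and column graphs with Laplacians $\mathbf L_x,\mathbf L_y$, and $\eta\ge1$, we use

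$$\mathbf K_x=(\mathbf I+\eta\mathbf L_x)^{-1},\qquad \mathbf K_y=(\mathbf I+\eta\mathbf L_y)^{-1},\qquad \mathbf K_z=\mathbf K_y\otimes\mathbf K_x.\tag{3}$$

Join every vertex to a ground vertex $\partial$ by an edge of conductance $1/\eta$. Then $R_x(i):=\eta(\mathbf K_x)_{i,i}$ is the effective resistance between row $i$ and the ground. Define $R_y(j)$ likewise.

The next two lemmas are standard and serve as benchmarks.

**Lemma 1.** *Let $\mathbf K_z$ be any positive definite matrix, with extreme eigenvalues $\sigma_{\min},\sigma_{\max}$, and put $D:=\max\{4\mu,\mu+\sigma_{\min}\}$. Then*

$$\Gamma_t\le\frac{(\mathbf K_z)_{t,t}}{D},\qquad \mathrm{var}\le\frac{\nu^2\min\{S\sigma_{\max},\operatorname{Tr}(\mathbf K_z)\}}{D}.\tag{4}$$

*For the kernel (3) and $t=(i,j)$, this gives $\Gamma_t\le9\Delta^2R_x(i)R_y(j)/(1+\mu\eta^2)$.*

**Lemma 2.** *If $\mathbf K_z$ is the regularized Laplacian kernel of a single graph, then $\Gamma_t\le1$ for every pattern. For the kernel (3), $\Gamma_t\le1$ whenever $\Omega$ is a full submatrix.*

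The second bound in (4) improves on the term $S\nu^2\sigma_{\max}^2/\mu^2$ of [1] whenever $\mu<4\sigma_{\max}$. It uses nothing about graphs, and Lemma 2 suggests that it should be far from tight for (3). We show next that it is tight.

## III. Noise gain on general graphs

**Theorem 1.** *Consider admissible graphs and an entry $t=(i,j)$ such that*

$$N(\mathbf K_x)_{i,i}\ge2,\qquad L(\mathbf K_y)_{j,j}\ge2,\qquad \mu\le(\mathbf K_z)_{t,t}.\tag{5}$$

*Write $R_x=R_x(i)$, $R_y=R_y(j)$ and $R_{\min}=\min\{R_x,R_y\}$. For every $A\ge2$,*

$$c_A\,\frac{\min\{R_xR_y,\;R_{\min}^A\}}{1+\mu\eta^2}\;\le\;\max_\Omega\Gamma_t\;\le\;9\Delta^2\,\frac{R_xR_y}{1+\mu\eta^2}.\tag{6}$$

*The lower bound is reached by the square of a single weight, on a pattern of at most $C_A\log(2+R_xR_y)$ entries. The constants $c_A,C_A$ depend only on $A$.*

The two sides of (6) have the same order when $R_xR_y\le R_{\min}^A$ for a fixed $A$, and also when $R_x\asymp R_y$. This is what we mean by polynomially related resistances.

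**Remark 1.** The first two conditions in (5) say that the constant eigenvector supplies at most half of each diagonal entry. Since $(\mathbf K_x)_{i,i}\ge1/(1+\eta\Delta)$, they hold whenever $N,L\ge4\Delta\eta$. Section V shows what can happen without them. If the third condition fails, then $\Gamma_t<1/4$ by (4), and there is no amplification.

Theorem 1 turns the stability of KKMCEX into a property of random walks. Let $\mathcal G$ be an infinite connected unweighted graph of bounded degree, exhausted by finite connected induced subgraphs $\mathcal G_1\subset\mathcal G_2\subset\cdots$. Use $\mathcal G_m$ for both rows and columns, fix an entry $t$, and define

$$\Gamma^*(\eta):=\limsup_{m\to\infty}\ \sup_{\mu>0,\ \Omega}\Gamma_t .$$

**Corollary 1.** *The function $\Gamma^*$ is bounded on $[1,\infty)$ if and only if the simple random walk on $\mathcal G$ is transient. For $\mathcal G=\mathbb Z^d$, with constants depending on $d$,*

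$$\Gamma^*(\eta)\asymp\begin{cases}\eta,& d=1,\\ \log^2(2\eta),& d=2,\\ 1,& d\ge3.\end{cases}$$

### A. A cascade of loops

Put $\rho:=\mu\eta^2$, $\mathbf G_x:=\eta\mathbf K_x$, $\mathbf G_y:=\eta\mathbf K_y$ and $\mathbf G_z:=\mathbf G_y\otimes\mathbf G_x$. With the matrix $\mathbf G$ that fits the context, define

$$\|g\|_G^2:=g^T\mathbf Gg,\qquad \|w\|_H^2:=w^T\mathbf G^{-1}w.$$

Both norms are multiplicative on rank-one arrays, and $|\langle g,w\rangle|\le\|g\|_G\|w\|_H$.

The next lemma is a form of the power function bound of kernel interpolation [10]. It lets two explicit arrays certify a large weight, without inverting the matrix in (2).

**Lemma 3.** *Let $p\in\Omega$ and $t\notin\Omega$. Suppose that*

1. *$g$ is supported on $\Omega\cup\{t\}$, $g(t)=1$, and $\|g\|_G^2+\rho\|g\|_2^2\le B^2$;*
2. *$w(p)=1$, and $w=0$ on $\Omega\setminus\{p\}$.*

*Then $|h_{t'}(p)-w(t)|\le3B\|w\|_H$ for every entry $t'$ with $\|\delta_{t'}-\delta_t\|_G\le B$.*

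Let $d(u,v)$ denote effective resistance in the grounded network of either graph.

**Definition 1.** Suppose that some vertex $v\ne\partial$ has $d(i,v)\ge r/2$. A *window of size $r$ at $i$* is a function $\chi$ from the graph to $[0,1]$ that equals one wherever $d(i,\cdot)\le r/4$ and satisfies $\|\chi\|_H^2\le4/r$.

**Proposition 1.** *For each $A\ge2$ there are constants $c,C$, depending only on $A$, with the following property. Let $\chi_x,\chi_y$ be windows of sizes $r_x,r_y$ at $i,j$, let $t=(i,j)$, and suppose that*

$$C(1+\rho)\le r_xr_y\le\min\{r_x,r_y\}^A.$$

*Then the support of $\chi_x\chi_y^T$ contains a set $\Omega_1$ of at most $C\log(r_xr_y)$ entries, with a distinguished entry $p$, such that*

$$h_{t'}(p)\le-c\sqrt{\frac{r_xr_y}{1+\rho}}.\tag{7}$$

*This holds for every pattern that meets the support exactly in $\Omega_1$, and every $t'$ with $\|\delta_{t'}-\delta_t\|_G^2\le c\,r_xr_y$.*

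Thus one observed value equal to one, with all others zero, produces a large negative estimate.

The idea is easiest to see on two paths. A cycle of entries that alternately share a row and a column traces a closed curve in the plane. Give its entries alternating signs. For large $\eta$, the squared $G$-norm of this array is about the integral of the squared winding number of the curve, like the magnetic energy of a coil. If one loop winds twice around a rectangle and another winds once in the opposite direction, the energy is small only when the second loop has twice the weight. We chain such loops around shrinking rectangles. The proof uses only the resistance metric, which is why it works on all admissible graphs.

## IV. Total variance on paths

Since Proposition 1 is insensitive to entries outside the windows, a cascade can be inserted into an existing pattern, and many cascades can coexist.

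**Theorem 2.** *Let both graphs be unweighted paths. There are absolute constants $c,C$ such that the following hold.*

*(a) Suppose a pattern misses a contiguous $m\times m$ block, where $C(1+\mu\eta^2)\le m^2\le\eta$. Adding at most $C\log m$ entries inside the block makes the gain at its center at least $cm^2/(1+\mu\eta^2)$.*

*(b) If $N,L\ge\sqrt\eta$, $\eta\ge C$, $\mu\le1/(C\eta)$ and $S\ge C\log\eta$, then*

$$\frac{c\,\nu^2}{\mu+\eta^{-2}}\min\Big\{\frac S{\log\eta},\frac{NL}\eta\Big\}\le\max_{|\Omega|\le S}\mathrm{var}\le\frac{C\nu^2}{\mu+\eta^{-2}}\min\Big\{S,\frac{NL}\eta\Big\}.\tag{8}$$

Under the hypotheses of (b), and with no limit on $S$, the two sides match:

$$\max_\Omega\mathrm{var}\asymp\nu^2NL\,\min\Big\{\eta,\frac1{\mu\eta}\Big\}.$$

In the range $\eta^{-2}\le\mu\le1/(C\eta)$, the power $\mu^{-2}$ of [1] can therefore be lowered to $\mu^{-1}$ and no further. Part (a) applies in particular to a regular subgrid, whose gain before the addition is at most one everywhere.

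**Remark 2.** If $\mathbf v$ and $\mathbf e$ are independent centered Gaussian vectors, $\mathbf v$ has covariance $\mathbf K_z$, and $\mu=\nu^2$, then (1) is the posterior mean. Its average MSE cannot increase when entries are added. Theorem 2 then says something about how that error is split. For $\eta^{-2}\le\nu^2\le1/(C\eta)$, the noise alone can contribute a constant fraction of the signal energy $\operatorname{Tr}(\mathbf K_z)\asymp NL/\eta$, even at a signal-to-noise ratio of order $\eta$.

## V. Largest gain for a given matrix size

Lemma 1 places no limit on the gain as $\eta\to\infty$ and $\mu\to0$ with the graphs fixed. The gain does saturate, and paths are extremal among graphs of bounded degree.

**Theorem 3.** *Let $L=N$. For all admissible graphs, all $\eta\ge1$ and $\mu>0$, and all $\Omega$ and $t$,*

$$\Gamma_t\le C\Delta^2\min\{\eta,N^4\}.\tag{9}$$

*If both graphs are unweighted paths and $\mu\le\eta^{-2}$, some pattern has $\Gamma_t\ge c\min\{\eta,N^4\}$ at some entry. If also $\eta\le N^4$, one pattern achieves this at a constant fraction of all entries.*

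## VI. Conclusions

We have determined the worst-case noise gain of KKMCEX with regularized Laplacian kernels, under (5) and for polynomially related resistances. It has the order of the bound valid for arbitrary kernels, although each factor has gain at most one. On recurrent graphs, a substantially better guarantee must restrict the sampling pattern or change the estimator. Lemma 2 gives one option of each kind: observe a full submatrix, or use the regularized Laplacian kernel of the Cartesian product graph.

Our constants are not optimized, and the results concern orders of growth. We make no claim about uniformly random patterns or diffusion kernels, which are used in the experiments of [1]. The exact order also remains open for very unbalanced pairs, such as a planar grid and a path, where the two sides of (6) differ.

## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* Put $\bar{\mathbf K}:=\mathbf S\mathbf K_z\mathbf S^T$ and $\mathbf k:=\mathbf S\mathbf K_z\delta_t$. Every eigenvalue $\sigma$ of $\bar{\mathbf K}$ is at least $\sigma_{\min}$, so $\sigma/(\sigma+\mu)^2\le1/D$. Hence

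$$\Gamma_t=\mathbf k^T(\bar{\mathbf K}+\mu\mathbf I)^{-2}\mathbf k\le\frac{\mathbf k^T\bar{\mathbf K}^{-1}\mathbf k}{D}=\frac{\mathbf T_{t,t}}D,\tag{10}$$

where $\mathbf T:=\mathbf K_z\mathbf S^T\bar{\mathbf K}^{-1}\mathbf S\mathbf K_z$ is the Nyström approximation. Since $\mathbf T\preceq\mathbf K_z$ and $\mathbf T$ has rank at most $S$, (4) follows. For the kernel (3), use $\sigma_{\min}\ge(1+2\Delta\eta)^{-2}\ge(3\Delta\eta)^{-2}$. ∎

*Lemma 2.* For a single graph with Laplacian $\mathbf L$, (1) equals $\mathbf Z^{-1}\mathbf S^T\bar{\mathbf m}$ with $\mathbf Z:=\mathbf S^T\mathbf S+\mu(\mathbf I+\eta\mathbf L)$. This matrix is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Since $\mathbf Z\mathbf 1\ge\mathbf S^T\mathbf 1$, the weights are nonnegative and sum to at most one.

For a full submatrix, the limit of $\mathbf h_t$ as $\mu\to0$ is a Kronecker product of two such weight vectors. By the equality in (10), $\Gamma_t$ is nonincreasing in $\mu$. ∎

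*Lemma 3.* The normal equations show that $\mathbf h_{t'}$ minimizes

$$Q_{t'}(\mathbf h):=\|\delta_{t'}-\mathbf S^T\mathbf h\|_G^2+\rho\|\mathbf h\|_2^2.\tag{11}$$

For $\mathbf h=-\mathbf Sg$ we have $\delta_{t'}-\mathbf S^T\mathbf h=g+\delta_{t'}-\delta_t$, so $Q_{t'}(\mathbf h)\le4B^2$. Hence $\|\delta_{t'}-\mathbf S^T\mathbf h_{t'}\|_G\le2B$, and $\|\delta_t-\mathbf S^T\mathbf h_{t'}\|_G\le3B$. The inner product of the last array with $w$ is $w(t)-h_{t'}(p)$. ∎

### B. Proof of Proposition 1

Fix one grounded graph. For a function $f$ on its vertices and $\partial$, let $\mathcal E(f)$ be the sum over all edges of conductance times squared increment. If $f(\partial)=0$, then $\mathcal E(f)=\|f\|_H^2$. Windows are extended by zero at $\partial$. We use four facts, of which the first is classical [11].

**(F1)** The resistance $d$ is a metric, with $d(u,\partial)=R(u)$ and $d(u,v)=\|\delta_u-\delta_v\|_G^2$ for $u,v\neq\partial$. Moreover, $d(u,v)=\max_f|f(u)-f(v)|^2/\mathcal E(f)$ over nonconstant $f$.

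**(F2)** Truncation does not increase $\mathcal E$. The energy of a pointwise minimum or maximum is at most the sum of the energies. Both statements hold edge by edge.

**(F3)** If $u,v\ne\partial$ and $0\le b\le d(u,v)$, some vertex $v'\ne\partial$ has $b\le d(u,v')<b+1$. Indeed, $d(u,\cdot)$ changes by at most one across an edge of weight at least one.

**(F4)** Let $d(u,v)=D>0$ and $\sqrt a+\sqrt b<1$. Some $f$ with values in $[0,1]$ equals one within distance $aD$ of $u$, equals zero within distance $bD$ of $v$, and has $\mathcal E(f)\le D^{-1}(1-\sqrt a-\sqrt b)^{-2}$.

To see (F4), take a function with values $1,0$ at $u,v$ and energy $1/D$. By (F1), it is at least $1-\sqrt a$ on the first ball and at most $\sqrt b$ on the second. Rescale and truncate.

We first select clusters of vertices at prescribed scales.

**Lemma 4.** *Let $\lambda>1$, and let $\chi$ be a window of size $r$ at $i$. Let $\ell_k,\omega_k$, $0\le k\le n$, satisfy*

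$$\ell_{k+1}\ge\lambda\ell_k,\qquad1\le\omega_k\le\varepsilon\ell_k,\qquad\ell_n\le\varepsilon r.$$

*If $\varepsilon$ is small enough in terms of $\lambda$, there are disjoint six-vertex sets $U_0,\dots,U_n$, with $i\in U_n$ and $\chi=1$ on their union $U$, such that:*

*(a) $U_k$ has diameter at most $C\omega_k$, and $U_0\cup\dots\cup U_k$ has diameter at most $C\ell_k$.*

*(b) For $1\le k\le n$, some $\psi_k$ equals zero on $U_0,\dots,U_{k-1}$, equals one on $U_k,\dots,U_n$, and has $\|\psi_k\|_H^2\le C/\ell_k$.*

*(c) For $u\in U_k$, some $\beta_u$ equals one at $u$, equals zero on $U\setminus\{u\}$, and has $\|\beta_u\|_H^2\le C/\omega_k$.*

*All these functions lie between $0$ and $\chi$, and $C$ depends only on $\lambda$.*

*Proof.* Take $\varepsilon\le1/20$. By (F3), choose $o$ with $\ell_n\le d(i,o)<\ell_n+1$. Set $o_n:=i$, and for $k<n$ choose $o_k$ with $\ell_k\le d(o,o_k)<\ell_k+1$.

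Each $o_k$ is at distance at least $\ell_n/2\ge10\omega_k$ from $i$ or from $o$. So we can form $U_k$ from $o_k$ and five vertices whose distances from $o_k$ lie in $[2m\omega_k,2m\omega_k+1)$, for $m=1,\dots,5$. The vertices of $U_k$ are at least $\omega_k$ apart. They lie within $11\omega_k$ of $o_k$, within $(1+12\varepsilon)\ell_k$ of $o$, and within $3\ell_n\le r/4$ of $i$. This gives (a) and $\chi=1$ on $U$.

For $k\ge1$, apply (F4) to $o_k,o$ with $a=11\varepsilon$ and $b=(1+12\varepsilon)/\lambda$. For small $\varepsilon$ we have $1-\sqrt a-\sqrt b\ge(1-\lambda^{-1/2})/2$. We obtain a function $f_k$ of energy at most $C/\ell_k$ that is one on $U_k$ and zero on all earlier clusters. In particular, the clusters are disjoint.

Put $\psi_k:=\min\{\chi,\max_{m\ge k}f_m\}$. By (F2), its energy is at most $4/r+\sum_{m\ge k}C/\ell_m\le C/\ell_k$, which proves (b).

For (c), set $\psi_0:=\chi$ and $\psi_{n+1}:=0$. For each other vertex of $U_k$, (F4) gives a function of energy at most $1/\omega_k$ that vanishes there and equals one at $u$. Let $\beta_u$ be the minimum of these five functions, $\psi_k$ and $1-\psi_{k+1}$. ∎

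In Steps 1–4 below, $C$ depends on $A$ but not on $\varepsilon$. The small constant $\varepsilon=\varepsilon(A)$ is fixed at the end.

*Step 1: scales.* Put $\lambda:=2^{1/(4A)}$ and $\alpha:=\log r_x/\log(r_xr_y)$. By hypothesis, $1/A\le\alpha\le1-1/A$. Let $n$ be the largest integer with

$$4^n\le\frac{\varepsilon^{8A}r_xr_y}{1+\rho}.\tag{12}$$

The lower bound assumed on $r_xr_y$ ensures $n\ge1$. For $0\le k\le n$, define

$$X_k:=\varepsilon^5r_x4^{-\alpha(n-k)},\qquad Y_k:=\varepsilon^5r_y4^{-(1-\alpha)(n-k)},\qquad\varepsilon_k:=\varepsilon\lambda^{-\min\{k,n-k\}},$$

and $s:=\sqrt{X_0Y_0}$. From (12) we get $X_0,Y_0\ge\varepsilon^{-3}$ and $s^2\ge1+\rho$. Since $4^\alpha,4^{1-\alpha}\ge\lambda^8$, we also have

$$\sqrt{X_kY_k}=2^ks,\qquad\frac{X_k}{r_x},\ \frac{Y_k}{r_y}\le\varepsilon_k^5,\qquad\sum_k\varepsilon_k\le C\varepsilon.\tag{13}$$

Set $\ell_k^x:=X_k/\varepsilon_k$ and $\omega_k^x:=X_k\varepsilon_k^3$, and define $\ell_k^y,\omega_k^y$ from $Y_k$ in the same way. In each of these four sequences, consecutive terms have ratio in $[\lambda,8]$. Also $\omega_0\ge1$, $\omega_k/\ell_k=\varepsilon_k^4$ and $\ell_n=\varepsilon^4r$. Lemma 4 therefore applies to both graphs.

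*Step 2: the pattern.* For $0\le k\le n$, put $k^-:=\max\{k-1,0\}$ and $k^+:=\min\{k+1,n\}$. Loop $k$ uses five rows and five columns, taken from the following clusters:

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| cluster of row $u_m$ | $k^+$ | $k$ | $k^-$ | $k$ | $k^-$ |
| cluster of column $v_m$ | $k^+$ | $k^-$ | $k$ | $k^-$ | $k$ |

No cluster is called on more than six times, so the rows of all loops can be chosen distinct, and so can the columns. In loop $n$, take $(u_1,v_1)=t$. Let $p$ be the entry $(u_1,v_1)$ of loop $0$.

With $u_6:=u_1$, associate with loop $k$ the array

$$g_k:=\sum_{m=1}^5(\delta_{u_m}-\delta_{u_{m+1}})\delta_{v_m}^T.\tag{14}$$

It has ten nonzero entries, each $\pm1$, and zero row and column sums. Let $\Omega_1$ consist of the entries of all loops except $t$, so that $|\Omega_1|=10n+9$.

*Step 3: the array $g$.* Fix one representative in each cluster, with unit vectors $x_k$ for rows and $y_k$ for columns. Put

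$$T_k:=(x_k-x_{k-1})(y_k-y_{k-1})^T\quad(1\le k\le n),\qquad T_0:=T_{n+1}:=0.$$

Replacing every vertex in (14) by its representative gives

$$(x_{k^+}-x_k)(y_{k^+}-y_k)^T-2(x_k-x_{k^-})(y_k-y_{k^-})^T=T_{k+1}-2T_k.\tag{15}$$

To bound the effect of this replacement, move the columns first. By Lemma 4(a), each term of (14) changes by a rank-one array of $G$-norm at most $C\sqrt{\ell_k^x\omega_k^y}$. Then group the terms by rows, so that each row vector multiplies a difference of two column representatives, and move the rows. Each term changes by at most $C\sqrt{\omega_k^x\ell_k^y}$. Both square roots equal $2^ks\,\varepsilon_k$, so

$$\|g_k-(T_{k+1}-2T_k)\|_G\le C2^ks\,\varepsilon_k.\tag{16}$$

Let $g:=\sum_{k=0}^n2^{n-k}g_k$, so that $g(t)=1$. The sum $\sum_k2^{n-k}(T_{k+1}-2T_k)$ telescopes to zero. Hence (13) and (16) give $\|g\|_G\le C\varepsilon2^ns$. Also $\|g\|_2^2\le14\cdot4^n$ and $\rho\le s^2$. For small $\varepsilon$, the first condition of Lemma 3 holds with

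$$B:=4\cdot2^ns=4\varepsilon^5\sqrt{r_xr_y}.\tag{17}$$

*Step 4: the array $w$.* Let

$$W:=\sum_{k=1}^n2^{k-1}\psi_k^x(\psi_k^y)^T.$$

On $U_a^x\times U_b^y$, this array has the constant value $2^{\min\{a,b\}}-1$. Thus $\langle T_k,W\rangle=2^{k-1}$ for $1\le k\le n$, and (15) gives

$$\langle g_k,W\rangle=\begin{cases}1,&k=0,\\0,&0<k<n,\\-2^n,&k=n.\end{cases}\tag{18}$$

In loop $k$, the nine entries other than $(u_1,v_1)$ are the edges of the path $v_1,u_2,v_2,\dots,u_5,v_5,u_1$. Start with $f_y(v_1)=0$ and follow the path, choosing numbers $f_x(u)$, $f_y(v)$ so that

$$W(u,v)+f_x(u)+f_y(v)=0\tag{19}$$

on these nine entries. The numbers chosen have magnitude at most $9\cdot2^{k+1}$. Do this for every loop, and extend by $f_x:=\sum_uf_x(u)\beta_u^x$ and $f_y:=\sum_vf_y(v)\beta_v^y$. Define

$$w:=W+f_x\chi_y^T+\chi_xf_y^T.$$

The windows equal one on the clusters, and $g_k$ has zero row and column sums. Hence $\langle g_k,w\rangle=\langle g_k,W\rangle$. By (19), this inner product is the value of $w$ at the entry $(u_1,v_1)$ of loop $k$. Thus $w(p)=1$, $w(t)=-2^n$, and $w=0$ on $\Omega_1\setminus\{p\}$. The array $w$ also vanishes outside the support of $\chi_x\chi_y^T$, so the second condition of Lemma 3 holds.

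By Lemma 4 and (13),

$$\begin{aligned}\|w\|_H&\le C\sum_k2^k\Big(\frac1{\sqrt{\ell_k^x\ell_k^y}}+\frac1{\sqrt{\omega_k^xr_y}}+\frac1{\sqrt{r_x\omega_k^y}}\Big)\\&=\frac Cs\sum_k\Big(\varepsilon_k+\sqrt{\frac{Y_k}{\varepsilon_k^3r_y}}+\sqrt{\frac{X_k}{\varepsilon_k^3r_x}}\Big)\le\frac{C\varepsilon}s.\end{aligned}\tag{20}$$

*Conclusion.* By (17) and (20), we can fix $\varepsilon=\varepsilon(A)$ so that $3B\|w\|_H\le2^{n-1}$. Lemma 3 gives $h_{t'}(p)\le-2^{n-1}$ whenever $\|\delta_{t'}-\delta_t\|_G\le B$. The maximality of $n$ in (12) yields (7). ∎

### C. Proofs of Theorem 1 and Corollary 1

The upper bound in (6) is Lemma 1. For the lower bound, let $Z:=\min\{R_xR_y,R_{\min}^A\}$, and let $C>1$ be the constant of Proposition 1. If $Z<C(1+\rho)$, take $\Omega=\{t\}$. Its weight is $(\mathbf K_z)_{t,t}/((\mathbf K_z)_{t,t}+\mu)\ge1/2$, which suffices.

Suppose now that $Z\ge C(1+\rho)$, so that $R_{\min}>1$. Since $\mathbf G_x\mathbf 1=\eta\mathbf 1$ and $\mathbf G_x\succeq(\eta/N)\mathbf 1\mathbf 1^T$,

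$$\frac1N\sum_vd(i,v)=R_x(i)+\frac1N\sum_vR_x(v)-\frac{2\eta}N\ \ge\ R_x(i)-\frac\eta N.\tag{21}$$

By (5), some vertex has $d(i,v)\ge R_x/2$. Applying (F4) to $i,\partial$ with $a=1/4$ and $b=0$ gives a window of size $R_x$ at $i$. It is also a window of every smaller size. The same holds at $j$.

By symmetry, assume $R_x\le R_y$. Proposition 1 with $r_x=R_x$ and $r_y=Z/R_x\in[R_x,R_y]$ proves the theorem. ∎

For the corollary, fix $\eta$. The Laplacians of $\mathcal G_m$, extended by zero, are uniformly bounded and converge strongly to the Laplacian $\mathbf L$ of $\mathcal G$. Hence their resolvents converge, and the resistance from a vertex $u$ to the ground tends to

$$R(u;\eta)=\int_0^\infty e^{-\tau/\eta}\,(e^{-\tau\mathbf L})_{u,u}\,d\tau.$$

Condition (5) holds for large $m$ and small $\mu$. Theorem 1 with $A=2$ and $\mu\to0$ gives

$$c\min\{R(i;\eta),R(j;\eta)\}^2\le\Gamma^*(\eta)\le9\Delta^2R(i;\eta)R(j;\eta).$$

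As $\eta\to\infty$, $R(u;\eta)$ increases to the diagonal Green function of the continuous-time walk. This is finite at every vertex if $\mathcal G$ is transient, and infinite at every vertex otherwise. On $\mathbb Z^d$, the standard estimate $(e^{-\tau\mathbf L})_{u,u}\asymp(1+\tau)^{-d/2}$ gives the three stated orders. ∎

### D. Proof of Theorem 2

We begin with two bounds valid on all admissible graphs. For $m\le N$, take a set of $m$ vertices that contains $u$ and is connected by edges of weight at least one. If $f(\partial)=0$, some $v$ in the set has $f(v)^2\le\eta\mathcal E(f)/m$. Also $|f(u)-f(v)|^2\le m\mathcal E(f)$. Thus $R(u)\le2m+2\eta/m$, and

$$R(u)\le6\sqrt\eta\ \text{ if }N\ge\sqrt\eta,\qquad R(u)\le4\eta/N\ \text{ if }N\le\sqrt\eta.\tag{22}$$

For entries $t=(i,j)$ and $t'=(i',j')$, the triangle inequality gives

$$\|\delta_t-\delta_{t'}\|_G\le\sqrt{d(i,i')R_y(j)}+\sqrt{R_x(i')d(j,j')}.\tag{23}$$

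On a path, $d(u,v)\le|u-v|$. For an integer $b\le\sqrt\eta$, the tent of height one and half-width $b$ centered at $u$ has energy at most $2/b+2b/\eta\le4/b$. Hence $R(u)\ge b/4$, and $d(u,v)\ge b/4$ whenever $|u-v|\ge b$.

*(a)* Let $i$ be the central row of the block. Let $\chi_x$ be the trapezoid equal to one within $m/8$ steps of $i$ and to zero beyond $m/4$ steps. Its energy is at most $16/m+m/\eta\le17/m$. Rows at least $m/8$ steps from $i$ are at resistance at least $m/32$ from $i$. So $\chi_x$ is a window of size $m/16$. Define $\chi_y$ likewise. The support of $\chi_x\chi_y^T$ lies in the block, and Proposition 1 with $A=2$ applies.

*(b)* The upper bound follows from (4), since $\sigma_{\max}=1$, $\sigma_{\min}\ge(5\eta)^{-2}$, and $\operatorname{Tr}(\mathbf K_z)\le36NL/\eta$ by (22).

For the lower bound, put $m=\lfloor\sqrt\eta\rfloor$. The matrix contains at least $NL/(4\eta)$ disjoint $m\times m$ blocks. Place the pattern of part (a) in as many of them as the budget $S$ allows. Their number is at least $c\min\{S/\log\eta,NL/\eta\}$.

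By (22) and (23), the bound (7) applies to all entries within $c\sqrt\eta$ steps of a center in both coordinates. Each block used thus has at least $c\eta$ entries with gain at least $c\eta/(1+\rho)$. It contributes at least $c\nu^2/(\mu+\eta^{-2})$ to the variance, and (8) follows. ∎

### E. Proof of Theorem 3

*Upper bound.* For $\eta\le N^2$, use Lemma 1 and (22). For $t\in\Omega$, $\mathbf h_t$ is a column of $(\bar{\mathbf K}+\mu\mathbf I)^{-1}\bar{\mathbf K}$, so $\Gamma_t\le1$. Assume then that $\eta>N^2$, $\Omega\ne\emptyset$ and $t=(i,j)\notin\Omega$.

Evaluate (11) at the unit vector of any observed entry. By (22), (23) and $d\le N$,

$$\big((3\Delta)^{-2}+\rho\big)\Gamma_t\le Q_t(\mathbf h_t)\le16\eta+\rho.$$

This gives $\Gamma_t\le C\Delta^2\eta$.

For the bound $N^4$, put $a:=\eta/N-1\ge N-1$ and $\mathbf G'_x:=\mathbf G_x-a\mathbf 1\mathbf 1^T$, and define $\mathbf G'_y$ likewise. These matrices have eigenvalue $N$ on $\mathbf 1$, and their other eigenvalues are unchanged. So all their eigenvalues are at least $1/(3\Delta)$. By (21), their diagonal entries are at most $N+1$.

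For an array $g$ with row sums $b_x$, column sums $b_y$ and total $\tau$, define

$$\begin{aligned}E_1(g)&:=a\big(b_x^T\mathbf G'_xb_x+b_y^T\mathbf G'_yb_y+a\tau^2\big)=a\big(b_x^T\mathbf G_xb_x+b_y^T\mathbf G_yb_y-a\tau^2\big),\\E_2(g)&:=g^T(\mathbf G'_y\otimes\mathbf G'_x)g+\rho\|g\|_2^2.\end{aligned}$$

Then $E_1(g)+E_2(g)=\|g\|_G^2+\rho\|g\|_2^2$. Among arrays supported on $\Omega\cup\{t\}$ with value one at $t$, this sum is minimized by $g^*:=\delta_t-\mathbf S^T\mathbf h_t$. Let $g^\circ$ minimize $E_1$ alone over the same arrays. Then

$$\big((3\Delta)^{-2}+\rho\big)\Gamma_t\le E_2(g^*)\le E_2(g^\circ).\tag{24}$$

View entries as edges between rows and columns. Subtracting alternating cycles preserves row and column sums, so we may assume that the support of $g^\circ$ in $\Omega$ is a forest. From now on, $b_x,b_y,\tau$ refer to $g^\circ$. Since $a^2\tau^2\le E_1(\delta_t)\le a^2+2a(N+1)$, we have $|\tau|\le3$.

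Assign the potential $(\mathbf G_xb_x)(u)-a\tau$ to row $u$, the potential $-(\mathbf G_yb_y)(v)$ to column $v$, and zero to a common ground. Stationarity of $E_1$ says that the potentials agree at the two ends of every entry of $\Omega$. Send currents through both grounded graphs by Ohm's law. In addition, let each $(u,v)\in\Omega$ carry the current $g^\circ(u,v)$ from $v$ to $u$.

The net outflow is $\delta_i(u)-a\tau/\eta$ at row $u$, $-\delta_j(v)$ at column $v$, and $aN\tau/\eta$ at the ground. The total source strength is therefore at most $1+|\tau|\le4$. This flow has no directed cycle, because the potential drops strictly along Ohmic currents, is constant along entries, and the entries used form a forest. It thus decomposes into paths from sources to sinks, and no edge carries more than $4$.

Consequently, $g^\circ$ has at most $2N$ nonzero entries, each of magnitude at most $4$. This gives $E_2(g^\circ)\le64N^2(N+1)^2+32N\rho$, and (24) proves (9).

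*Lower bound.* Now $\rho\le1$. Observing every entry gives $\Gamma_t\ge26^{-2}$ everywhere, since $\mathbf G_z\succeq\mathbf I/25$. We may therefore assume that $\eta$ and $N$ are large. The case $\eta\le N^2$ was settled in the proof of Theorem 2(b), so let $\eta>N^2$.

Use the scales of Appendix B with $A=2$ and $r_x=r_y=N$, and take $\chi_x=\chi_y=\mathbf 1$. Then $2^n\ge cN$, $\omega_{n-1}\ge cN$ and $\|\mathbf 1\|_H^2=N/\eta$. As before, the constants $C$ below do not depend on $\varepsilon$.

On a path, the clusters can be placed explicitly. Put $z_k:=\lceil\omega_k\rceil$ and $I_k:=\lceil\ell_k\rceil+[0,12z_k]$. For small $\varepsilon$, these intervals lie in the path, and the gap before $I_k$, $k\geq1$, has length at least $\ell_k/C$. Let $U_k:=\{\lceil\ell_k\rceil+mz_k:1\le m\le6\}$. Take $\beta_u$ to be the tent of half-width $z_k$ at $u$, and let $\psi_k$ rise linearly from zero to one across the gap before $I_k$. The conclusions of Lemma 4 hold, and (a) and (b) hold for the whole intervals.

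Let

$$M:=\big\lfloor\min\{\sqrt\eta/N,\ \omega_{n-1}\}\big\rfloor\ge1.$$

Keep loops $0,\dots,n-1$. Replace loop $n$ by one loop with $5M$ rows and $5M$ columns, whose cluster sequence repeats that of loop $n$ exactly $M$ times. For $k\in\{n-1,n\}$, it needs at most $3M$ rows in $I_k$. Place them from $\lceil\ell_k\rceil+8z_k$ onward at spacing $\lfloor z_k/M\rfloor$, in the order in which the path $v_1,u_2,v_2,\dots,v_{5M},u_1$ visits them. Place the columns in the same way, and let $t=(u_1,v_1)$.

Replacing vertices by representatives turns the new $g_n$ into $-2MT_n$, with at most $M$ times the error in (16). Hence

$$g:=g_n+M\sum_{k<n}2^{n-k}g_k$$

satisfies the first condition of Lemma 3 with $B=4M2^ns=4\varepsilon^5MN$.

Construct $w$ from (19) as before, so that now $w(t)=-M2^n$. Only the extension of $f_x,f_y$ from the long loop changes. Consecutive rows along its path share a column, so their values of $f_x$ differ by at most $2^n$. Neighboring rows within one interval therefore have values differing by at most $5\cdot2^n$, and all values have magnitude at most $CM2^n$.

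Interpolate these values linearly within each interval, and bring them to zero over a distance $z_k$ at both ends. The resulting function vanishes on the sets $U_k$, while the tents $\beta_u$ vanish on the long loop. Its energy is at most

$$C\Big(M\cdot\frac{4^nM}{\omega_n}+\frac{M^24^n}{\omega_n}+\frac{M^24^n\omega_n}\eta\Big)\le\frac{CM^24^n}{\omega_n}.$$

Treat $f_y$ likewise. Since $\|\mathbf 1\|_H\le1/(M\sqrt N)$, the extra factor $M$ cancels, and (20) still holds. Lemma 3 gives

$$|h_{t'}(p)|\ge M2^{n-1}\ge c\min\{\sqrt\eta,N^2\}$$

for $t'=t$, and more generally whenever $\|\delta_{t'}-\delta_t\|_G\le B$.

If $\eta\le N^4$, then $B\ge c\sqrt\eta$. By (22) and (23), the last condition then holds for all entries within $cN$ steps of $t$ in both coordinates. ∎

## References

[1] P. Giménez-Febrer, A. Pagès-Zamora, and G. B. Giannakis, "Matrix completion and extrapolation via kernel regression," arXiv:1808.00441, 2018.

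[2] M. Stock, T. Pahikkala, A. Airola, B. De Baets, and W. Waegeman, "A comparative study of pairwise learning methods based on kernel ridge regression," *Neural Computation*, vol. 30, no. 8, pp. 2245–2283, 2018.

[3] A. J. Smola and R. Kondor, "Kernels and regularization on graphs," in *Learning Theory and Kernel Machines*. Springer, 2003, pp. 144–158.

[4] X. Zhu, Z. Ghahramani, and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," in *Proc. Int. Conf. on Machine Learning*, 2003.

[5] P. Giménez-Febrer, A. Pagès-Zamora, and G. B. Giannakis, "Generalization error bounds for kernel matrix completion and extrapolation," arXiv:1906.08770, 2019.

[6] S. De Marchi and R. Schaback, "Stability of kernel-based interpolation," *Advances in Computational Mathematics*, vol. 32, 2010.

[7] T. Hangelbroek, F. J. Narcowich, and J. D. Ward, "Kernel approximation on manifolds I: Bounding the Lebesgue constant," *SIAM Journal on Mathematical Analysis*, vol. 42, 2010.

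[8] K. Albrecht, J. Entzian, and A. Iske, "Product kernels are efficient and flexible tools for high-dimensional scattered data interpolation," arXiv:2312.09949, 2023.

[9] Y. Chen, X. Xi, and C. L. Yu, "Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows," arXiv:2409.03980, 2024.

[10] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[11] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.
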